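# How Many Scales Does the Attention Hessian Have? Exact Eigenvalue Orders and Lower Bounds for Block Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

For inputs of small magnitude $\sigma$, the outer-product Hessian of one self-attention head has a value block of order $\sigma^2$ and query and key blocks of order $\sigma^6$. This suggests that block-wise learning rates can repair its conditioning. We show that they can for one head, and that they fail as soon as there are two. For a softmax layer with $H$ heads, **(a)** every nonzero eigenvalue has order $\sigma^{4k+2}$ for an integer $k$, and in fixed dimension $d$ the largest $k$ grows like $H^{1/(2d-1)}$. **(b)** We count the eigenvalues down to each order by a closed formula, which is exact outside a bounded window of values of $H$. At standard head sizes we obtain all multiplicities, and find that grouped-query attention has a third scale, $\sigma^{10}$. **(c)** Outside the exceptional windows, a preconditioner that splits the heads into two or more blocks cannot improve the order of the condition number. At standard sizes with unshared heads, neither can one that treats the value and output matrices separately.

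## 1 Introduction and Related Work

**Heterogeneity between blocks.** Ormaniec, Dangel and Singh (2025) derived the Hessian of a self-attention layer and showed that its blocks depend on different powers of the data. For the outer-product Hessian, their bounds are $\mathcal O(\sigma^2)$ for the values and $\mathcal O(\sigma^6)$ for the queries and keys, with $\sigma<1$ as the practical range. They proposed using this block structure to adapt learning rates, in line with the empirical findings of Zhang et al. (2024, 2025).

**Aim.** We ask how far a block-wise description can be taken. The size of a block does not reveal whether its effect on the output can be cancelled by another block. Such cancellations determine the small eigenvalues, so we count them.

**Prior Hessian-related work.** Petrov et al. (2025) extend the Hessian formulas and norm bounds to a full Transformer block. Henry, Marchetti and Kohn (2025) study identifiability and dimension for attention without softmax. Closest to our question, Konda (2026) finds bands of singular values, tied to the layers, in the parameter Jacobian of deep normalized attention. The hierarchy studied here arises inside one layer, from interactions between heads. To our knowledge, neither its multiplicities nor the resulting preconditioning lower bounds were known.

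**Techniques from elsewhere.** Reading eigenvalue orders from a Taylor expansion is standard for kernel matrices in the flat limit (Barthelmé and Usevich, 2021). For the multiplicities we adapt the stationarity lemma of Blomenhofer and Casarotti (2023), which builds on work of Ådlandsvik and Nenashev. Their lemma concerns irreducible representations. Ours is reducible, and this produces an extra regime in which parameter counting gives the wrong answer.

**Contributions.**

**(i)** We determine the orders of the eigenvalues and show that their number is unbounded (Theorems 1 and 2, Corollary 3).

**(ii)** We give all multiplicities for multi-head and grouped-query attention at standard sizes (Theorem 4).

**(iii)** We prove lower bounds for block-diagonal preconditioners that match the unpreconditioned condition number (Theorems 5 and 6).

## 2 Setup and Background

**Multi-head self-attention.** Let $X\in\mathbb R^{L\times d}$ have rows $x_1,\dots,x_L$, with $L\ge3$ and $d\ge2$. The layer is

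$$F_\theta(X)=\sum_{h=1}^H \operatorname{softmax}(XW_hX^\top)\,XV_h,\qquad W_h=Q_hK_h^\top,\quad V_h=U_hO_h^\top .$$

Here $Q_h,K_h\in\mathbb R^{d\times r}$ and $U_h,O_h\in\mathbb R^{d\times s}$, with $1\le r,s\le d$. The softmax acts on rows, and the factor $1/\sqrt r$ is absorbed into $Q_h$. The pair $(W_h,V_h)$ has

$$p=r(2d-r)+s(2d-s)$$

degrees of freedom. *Generic* weights are those outside a proper algebraic subset. Gaussian weights are generic almost surely.

**Outer-product Hessian.** The input is $\sigma X$, where $X$ has a density and finite moments of all orders. Let $J_\sigma=\partial F_\theta(\sigma X)/\partial\theta$. For the mean square loss, the outer-product Hessian and its quadratic form are

$$\mathbf H_{\rm o}=\frac{2}{Ld}\,\mathbb E\,[J_\sigma^\top J_\sigma],\qquad |w|_\sigma^2=w^\top\mathbf H_{\rm o}w .$$

This matrix does not depend on the labels. It is the full Hessian whenever the residual vanishes.

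The symbols $\asymp$, $\lesssim$ and $\gtrsim$ refer to $\sigma\to0$. Their constants may depend on the weights, the dimensions and the law of $X$.

**Moment maps.** Let $E_k$ be the space of $\mathbb R^d$-valued polynomials in $x,y\in\mathbb R^d$ that are homogeneous of degree $k$ in $x$ and of degree $k+1$ in $y$. Set

$$e_k=\dim E_k=d\binom{k+d-1}{d-1}\binom{k+d}{d-1},\qquad N_k=e_0+\dots+e_k .$$

Define

$$\varphi_k(W,V)=(x^\top Wy)^k\,V^\top y\in E_k,\qquad m_k(\theta)=\sum_h\varphi_k(W_h,V_h).$$

Let $R_k$ and $\mathcal N_k$ be the rank and kernel of the differential $(dm_0,\dots,dm_k)$ at $\theta$, with $R_{-1}=0$. Put $\mathcal N=\bigcap_k\mathcal N_k$. The *last level* $k_\star$ is the least $k\ge0$ with $\mathcal N_k=\mathcal N$.

## 3 Exact Orders of the Hessian Eigenvalues

The first theorem reduces the spectrum to the ranks $R_k$, and the second computes them. Proofs are in the appendix.

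**Theorem 1 (Eigenvalue orders).** *For all weights $\theta$, uniformly in $w$,*

$$|w|_\sigma^2\asymp\sum_{k=0}^{k_\star}\sigma^{4k+2}\,\|dm_k\,w\|^2. \tag{1}$$

*Exactly $R_k-R_{k-1}$ eigenvalues of $\mathbf H_{\rm o}$ have order $\sigma^{4k+2}$. The remaining eigenvalues are zero.*

Level $k$ pairs $m_k$ with the $(k+1)$-st cumulant of the tokens. The assumption $L\ge3$ is needed because two equally weighted tokens have no third cumulant.

For one generic head, $k_\star=1$. There are $s(2d-s)$ eigenvalues of order $\sigma^2$ and $r(2d-r)$ of order $\sigma^6$. In this case the two block exponents describe the entire spectrum.

### 3.1 Multiplicities for Any Number of Heads

For $k\ge1$ define

$$\bar R_k(H)=\min\{\,Hp,\ \ N_{k-1}+H(p-1),\ \ N_k\,\},$$

and let $\tau_k$ be the least $H$ with $\bar R_k(H)=N_k$.

**Theorem 2 (Multiplicities).** *For generic weights, $R_0=\rho(2d-\rho)$ with $\rho=\min\{d,Hs\}$. For each $k\ge1$,*

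$$R_k=\bar R_k(H)$$

*for all but at most $p$ values of $H$. Every exceptional value satisfies $\tau_k-p\le H<\tau_k+p$, and even there $0\le \bar R_k(H)-R_k\le p(p+1)$.*

The first term of $\bar R_k$ counts parameters and the last counts equations. The middle term arises because $\varphi_k$ is unchanged by $(W,V)\mapsto(cW,c^{-k}V)$. Only the lower levels can detect these $H$ rescalings, and they supply $N_{k-1}$ equations.

**The exceptions cannot be removed.** Take $r=s=d$ and $2\le H\le p/8=d^2/4$, so that $\bar R_1(H)=Hp$. For an $H\times H$ matrix $c$ with zero row sums, consider

$$\delta W_h=\sum_{h'}c_{hh'}W_{h'},\qquad \delta V_{h'}=-\sum_hc_{hh'}V_h .$$

This variation preserves $\sum_hV_h$. It also preserves $\sum_hW_h\otimes V_h$, which is the familiar head-mixing symmetry of linear attention. Hence it lies in $\mathcal N_1$. The $W_h$ are linearly independent, so $R_1\le Hp-H(H-1)$. Both the number of exceptions and the error bound in Theorem 2 are therefore optimal up to constant factors.

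### 3.2 The Number of Scales Is Unbounded

**Corollary 3 (Smallest eigenvalue).** *For generic weights and small $\sigma$, the matrix $\mathbf H_{\rm o}$ has rank $Hp$. Its largest eigenvalue has order $\sigma^2$, and its smallest nonzero eigenvalue has order $\sigma^{4k_\star+2}$. For fixed $d,r,s$ and $H\to\infty$,*

$$k_\star=\Theta\big(H^{1/(2d-1)}\big),$$

*and every fixed level $k$ eventually has multiplicity exactly $e_k$.*

The onset of a new scale can be located exactly. If $r,s\le d/12$, then $p\le d^2/3$ and $\tau_2\ge\tau_1>d^2+1+p$. Theorem 2 then gives only the orders $\sigma^2$ and $\sigma^6$ for $H\le d^2$. At $H=d^2+1$, exactly one eigenvalue of order $\sigma^{10}$ appears.

> The diagonal block of each head has only the scales $\sigma^2$ and $\sigma^6$. The full matrix can have arbitrarily many, and every additional scale comes from cancellation between heads.

## 4 Impact of Design Choices on Conditioning

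### 4.1 Standard Head Sizes and Shared Keys

In grouped-query attention (Ainslie et al., 2023), the $H=Gg$ heads form $G$ groups of size $g$. The heads of group $a$ share $K_a$ and $U_a$. Ordinary multi-head attention is the case $g=1$. Theorem 1 and its proof apply unchanged, with $\theta$ denoting the free parameters.

**Theorem 4 (Spectrum at standard sizes).** *Let $r=s$ and $Hr\le d$. For generic weights, the spectrum of $\mathbf H_{\rm o}$ is as follows.*

| Order | Number of eigenvalues |
|---|---|
| $\sigma^2$ | $Gr(2d-Gr)$ |
| $\sigma^6$ | $2dHr+G(G-2)r^2-H(g-1)$ |
| $\sigma^{10}$ | $H(g-1)$ |
| zero | $2Gr^2$ |

Sharing keys and values thus creates a third scale already with two heads. For $d=4096$, $r=128$, $H=32$ and $g=4$, there are exactly $96$ eigenvalues of order $\sigma^{10}$.

### 4.2 Block-Diagonal Preconditioning

For $P\succ0$, let $\kappa(P)$ be the ratio of the largest to the smallest nonzero eigenvalue of $P^{1/2}\mathbf H_{\rm o}P^{1/2}$. It governs gradient descent with preconditioner $P$ and a constant step size, linearized at a zero-loss minimum. For generic weights,

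$$\kappa(I)\asymp\sigma^{-4k_\star}.$$

A *cut* divides the matrices $Q_h,K_h,U_h,O_h$ into two sets. Let $\kappa_{\rm cut}$ be the infimum of $\kappa(P)$ over all $P$ with no entries between the two sets. Within each set, $P$ is arbitrary and may depend on $\sigma$, the weights and the data. A lower bound for a cut also holds for every finer block structure, including diagonal preconditioners.

**One head.** Here (1) becomes $|w|^2_\sigma\asymp\sigma^2\|\delta V\|^2+\sigma^6\|\delta W\|^2$. Choosing $P=\sigma^{-6}I$ on $(Q,K)$ and $P=\sigma^{-2}I$ on $(U,O)$ lowers $\kappa$ from order $\sigma^{-4}$ to order $1$. With more heads, this gain disappears.

**Theorem 5 (Cuts between heads).** *Take $H\ge2$ unshared heads with generic weights, and any cut into two nonempty sets of whole heads. If $k_\star=1$ or $|H-\tau_{k_\star-1}|>p$, then*

$$\kappa_{\rm cut}\asymp\kappa(I)\asymp\sigma^{-4k_\star}.$$

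*In the remaining cases, $\kappa_{\rm cut}\gtrsim\sigma^{-4(k_\star-1)}$.*

**Theorem 6 (Cuts between matrices).** *In the setting of Theorem 4, let $H\ge2$.*

*(a) If $g=1$ and the cut separates $U_1$ from $O_2$, then $\kappa_{\rm cut}\asymp\kappa(I)\asymp\sigma^{-4}$.*

*(b) If heads $1,2$ belong to group $a$ and the cut separates $O_2$ from both $O_1$ and $U_a$, then $\kappa_{\rm cut}\asymp\kappa(I)\asymp\sigma^{-8}$.*

*(c) If heads $1,2$ belong to one group and the cut separates $Q_1$ from $O_2$, then $\kappa_{\rm cut}\gtrsim\sigma^{-4}$.*

Part (a) applies to the block patterns of Adam, Adam-mini, K-FAC and Shampoo. Its mechanism is the variation $\delta U_1=U_2$, $\delta O_2=-O_1$. Either half changes the output at order $\sigma$. Together they change it by $\sigma(A_1-A_2)XU_2O_1^\top$, where the attention matrices $A_1,A_2$ differ by only $\mathcal O(\sigma^2)$.

**A coupling that suffices.** For generic unshared heads with $k_\star=1$, equation (1) and Corollary 3 give

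$$|w|_\sigma^2\asymp\sigma^2\Big\|\sum_h\delta V_h\Big\|^2+\sigma^6\sum_h\|\delta V_h\|^2+\sigma^6\sum_h\|\delta W_h\|^2 .$$

Put all value and output matrices into one block and invert the first two terms there, completing the inverse by the identity on their kernel. Use $\sigma^{-6}I$ on the queries and keys. This preconditioner has $\kappa\asymp1$.

## 5 Conclusion

**Summary.** The exponents $2$ and $6$ are the first two terms of the sequence $4k+2$, and every term occurs once there are enough heads. Block-wise scaling removes the $\sigma$-dependence of the condition number for one head. At standard sizes with two or more unshared heads, per-head and per-matrix preconditioners leave its order unchanged.

**Discussion.** Up to a common factor in $\mathbf H_{\rm o}$, scaling the input by $\sigma$ is the same as using softmax temperature $\sigma^{-2}$. The condition numbers above therefore also describe high-temperature attention. The results hold with a causal mask and on sufficiently large finite samples as well (Appendix B).

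**Limitations.** We treat one layer as $\sigma\to0$, without explicit constants, and do not analyze the functional Hessian at nonzero residual. The exact ranks at the exceptional values of $H$ remain undetermined in general. The lower bounds concern condition numbers, and do not exclude faster methods with time-varying steps or preconditioners.

## A Known Definitions and Properties

**Generic ranks.** A matrix with polynomial entries attains its maximal rank outside a proper algebraic set. At full-rank factors $A,B\in\mathbb R^{d\times n}$, the differential of $(A,B)\mapsto AB^\top$ has rank $\rho(2d-\rho)$, where $\rho=\min\{n,d\}$.

**Invariant subspaces.** Triples of invertible matrices act on $E_k$ by $f(x,y)\mapsto C^\top f(Ax,By)$. Each $E_k$ is an external tensor product of absolutely irreducible representations of $\mathrm{GL}_d(\mathbb R)$, so it is irreducible. The dimensions $e_k$ are strictly increasing, so these representations are pairwise non-isomorphic. Every invariant subspace of $E_0\oplus\dots\oplus E_k$ is therefore a sum of some of the $E_j$.

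The maps $\varphi_k$ are equivariant for the corresponding transformation of the weights,

$$(Q,K,U,O)\mapsto(A^\top Q,\,B^\top K,\,B^\top U,\,C^\top O).$$

**Lemma A.1 (Products of linear forms).** *Let $\mathbf k,\mathbf u$ be vectors of nonzero linear forms, with no $\mathbf k_i$ proportional to any $\mathbf u_j$. Suppose vectors of linear forms $\alpha,\gamma$ satisfy $\alpha\mathbf u^\top+\mathbf k\gamma^\top=0$. Then $\alpha=c\mathbf k$ and $\gamma=-c\mathbf u$ for a scalar $c$.*

*Proof.* We have $\alpha_i\mathbf u_j=-\mathbf k_i\gamma_j$. Unique factorization gives $\alpha_i=c_i\mathbf k_i$. Then $\gamma_j=-c_i\mathbf u_j$ for all $i,j$, so the $c_i$ coincide. ∎

## B The Cumulant Expansion

Let $\mathbf C_n(X)$ be the $n$-th cumulant tensor of the uniform distribution on the tokens. It is the $n$-th derivative at zero of $\Lambda_X(t)=\log\sum_je^{t^\top x_j}$. Pair symmetric tensors with homogeneous polynomials by $\langle y^{\otimes n},f\rangle=f(y)$.

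For $f\in E_k$, let $\mathcal C_kf$ be the matrix-valued function of $X$ whose $i$-th row is $\langle\mathbf C_{k+1}(X),f(x_i,\cdot)\rangle$. It is a homogeneous polynomial of degree $2k+1$.

On input $\sigma X$, row $i$ of one head's output is $\sigma V^\top\nabla\Lambda_X(\sigma^2W^\top x_i)$. The Taylor series of the layer is therefore

$$F_\theta(\sigma X)=\sum_{k\ge0}\frac{\sigma^{2k+1}}{k!}\,(\mathcal C_km_k)(X). \tag{2}$$

**Lemma B.1 (Three tokens detect every level).** *For $L\ge3$, every $\mathcal C_k$ is injective.*

*Proof.* For $k=0$, set all tokens equal to $y$. Each row of $\mathcal C_0f$ is then $f(y)$.

Let $k\ge1$ and $n=k+1$. For $\lambda\in\mathbb R^L$, put

$$\Psi(\lambda)=\log\sum_je^{\lambda_j},\qquad c_n(\lambda)=\frac{d^n}{dt^n}\Psi(t\lambda)\Big|_{t=0}.$$

We first show that $c_n\not\equiv0$. This is clear for $n=2$, so assume $n\ge3$.

The cumulants of a Bernoulli variable with mean $q$ satisfy $b_2=q(1-q)$ and $b_{n+1}=q(1-q)b_n'$. By Rolle's theorem and induction, $b_n$ has degree $n$ and $n$ simple roots in $[0,1]$. In particular, $b_{n-1}(1/L)$ and $b_n(1/L)$ cannot both vanish.

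Write $\pi_j=\partial_j\Psi$. On the line $\lambda=(t,0,\dots,0)$ we have $\pi_2=\pi_3$, so

$$(\partial_2^2-\partial_2\partial_3)\Psi=\pi_2-\pi_2^2+\pi_2\pi_3=\frac{1-\pi_1}{L-1}.$$

It follows that

$$\partial_1^n\Psi(0)=b_n(1/L),\qquad \partial_1^{n-2}(\partial_2^2-\partial_2\partial_3)\Psi(0)=-\frac{b_{n-1}(1/L)}{L-1}.$$

Some $n$-th partial derivative of $\Psi$ is thus nonzero at the origin, and $c_n\not\equiv0$.

Choose $\lambda$ with $c_n(\lambda)\ne0$. Adding a constant to all its entries leaves $c_n$ unchanged, so we may assume $\lambda_L=0$. For the tokens $x_j=x+\lambda_jy$, we have $\mathbf C_n(X)=c_n(\lambda)y^{\otimes n}$. The last row of $\mathcal C_kf$ is then $c_n(\lambda)f(x,y)$, which determines $f$. ∎

**Proof of Theorem 1.** Let $\mathcal N_{-1}$ be the whole parameter space, and put $Z_k=\mathcal N_{k-1}\cap\mathcal N_k^\perp$. The parameter space is the orthogonal sum of $\mathcal N,Z_0,\dots,Z_{k_\star}$. Moreover, $\dim Z_k=R_k-R_{k-1}$, and $dm_k$ is injective on $Z_k$.

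For $n\in\mathcal N$, the function $J_\sigma n$ is real analytic in $\sigma$ and has zero Taylor series by (2). Hence it vanishes.

For $z_k\in Z_k$, the first $k$ terms of the series vanish, and

$$\sigma^{-(2k+1)}J_\sigma z_k\longrightarrow\mathcal C_k(dm_k\,z_k)/k!\quad\text{in }L^2.$$

To justify $L^2$ convergence, note that all derivatives of softmax are bounded. The Taylor remainder for $\sigma\le1$ is therefore at most $\sigma^{2k+3}$ times a polynomial in $\|X\|$.

The limiting map $(z_k)_k\mapsto\sum_k\mathcal C_k(dm_k\,z_k)/k!$ is injective into $L^2$. Indeed, its summands have different degrees, each is injective by Lemma B.1, and $X$ has a density. Since the domain is finite-dimensional, we obtain, uniformly in $w=n+\sum_kz_k$,

$$|w|_\sigma^2\asymp\sum_k\sigma^{4k+2}\|z_k\|^2 .$$

The min-max principle gives the eigenvalue orders. Finally, the map $(z_k)_k\mapsto(dm_k\,w)_k$ is triangular with injective diagonal. Thus

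$$\|dm_k\,w\|\lesssim\sum_{j\le k}\|z_j\|,\qquad \|z_k\|\lesssim\sum_{j\le k}\|dm_j\,w\|,$$

which proves (1). ∎

**Masks and finite samples.** With a causal mask, row $i$ of (2) uses the cumulants of the first $i$ tokens. Lemma B.1 needs only the last row, so the proof is unchanged.

For an empirical Hessian, we only need the limiting map to be injective on the sample. Each independent sequence almost surely reduces the dimension of its kernel, as long as that kernel is nonzero. Hence $R_{k_\star}$ sequences suffice.

## C Counting the Multiplicities

Fix $k\ge1$ and let $E=E_0\oplus\dots\oplus E_k$. For the weights $\xi$ of one head, let $T_\xi\subset E$ be the image of $(d\varphi_0,\dots,d\varphi_k)$.

**Lemma C.1 (One head).** *For a generic head, the variations $(\delta W,\delta V)$ annihilated by $d\varphi_0$ are those with $\delta V=0$. For $j\ge1$, those annihilated by $d\varphi_j$ are the multiples of $(W,-jV)$. Any two of these kernels intersect trivially, and $\dim T_\xi=p$.*

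*Proof.* The case $j=0$ is immediate. For $j\ge1$, divide $d\varphi_j=0$ by $(x^\top Wy)^{j-1}$ and compare coefficients of $x$. This gives

$$j(\delta Wy)(V^\top y)^\top+(Wy)(\delta V^\top y)^\top=0.$$

Since $d\ge2$, generic $Wy$ and $V^\top y$ satisfy the hypothesis of Lemma A.1. The claims follow. ∎

**Proof of Theorem 2.** The formula for $R_0$ follows from Appendix A, because

$$\sum_hV_h=[U_1\cdots U_H]\,[O_1\cdots O_H]^\top .$$

For $k\ge1$, write $S(\xi_1,\dots,\xi_H)=T_{\xi_1}+\dots+T_{\xi_H}$. Let $R(H)$ be its maximal dimension, attained on a generic set $\Omega_H$. Then $R(H)$ is the generic value of $R_k$. By Lemma C.1, the projection of $S$ to $E_k$ has dimension at most $H(p-1)$. Together with the two trivial bounds, this gives $R(H)\le\bar R_k(H)$.

For generic $\xi_1,\dots,\xi_H,\xi$, define

$$a_H=\dim\big(S(\xi_1,\dots,\xi_H)\cap T_\xi\big)=p-\big(R(H+1)-R(H)\big).$$

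We have $0=a_0\le a_1\le\dots\le p$. Call $H$ *stationary* if $a_H=a_{H+1}$. At most $p$ values of $H$ are not stationary. We show that $R(H)=\bar R_k(H)$ at every stationary value.

*Step 1: the intersection comes from an invariant subspace.* This step is the exchange argument of Blomenhofer and Casarotti. Let $H$ be stationary. Adding a generic head to $H$ generic heads leaves $S\cap T_\xi$ unchanged, because the two intersections are nested and have equal dimension. For the same reason, so does deleting any one of the resulting $H+1$ heads.

Exchanging the heads one at a time, we get

$$S(\xi_1,\dots,\xi_H)\cap T_\xi\subset S(\eta_1,\dots,\eta_H)$$

for generic $\eta$. The subspace $S(\eta)$ varies continuously on $\Omega_H$, so the inclusion holds for every $\eta\in\Omega_H$. Consequently

$$S(\xi_1,\dots,\xi_H)\cap T_\xi=D\cap T_\xi,\qquad D:=\bigcap_{\eta\in\Omega_H}S(\eta).$$

By equivariance, $D$ is invariant. By Appendix A, $D=\bigoplus_{j\notin I}E_j$ for some $I\subset\{0,\dots,k\}$. Therefore $a_H$ is the dimension of the common kernel, in the variables $(\delta W,\delta V)$, of the maps $d\varphi_j$ with $j\in I$.

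*Step 2: the possible sets $I$.*

- If $I=\emptyset$, then $R(H)=N_k$.

- If $|I|\ge2$, Lemma C.1 gives $a_H=0$. All earlier $a_i$ vanish too, so $R(H)=Hp$.

- The case $I=\{0\}$ is impossible. If $Hs\ge d$, a generic $S$ projects onto $E_0$ and contains the other summands, so $R(H)=N_k$ and $I=\emptyset$. If $Hs<d$, then
$$\dim S\le2d^2(d-1)<d^3(d+1)/2=e_1,$$
which contradicts $E_1\subset S$.

- Suppose $I=\{j\}$ with $j\ge1$. Then $a_H=1$. Let $R'(i)$ be the generic dimension of the projection to $E_j$ of a sum of $i$ spaces $T_\xi$. Its increments are nonincreasing, as for $R$, and the first is $p-1$. Since $S$ contains all other summands,
$$R'(H+1)-R'(H)=R(H+1)-R(H)=p-1.$$
Hence $R'(H)=H(p-1)$ and $R(H)=N_k-e_j+H(p-1)$. From $R(H)\le Hp$ we obtain
$$N_k-e_j\le H\le H(p-1)\le e_j .$$
If $j<k$, the left side is at least $e_k>e_j$, a contradiction. So $j=k$ and $R(H)=N_{k-1}+H(p-1)$.

In each possible case, $R(H)$ equals one of its three upper bounds, and hence equals $\bar R_k(H)$.

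*Step 3: locating the exceptions.* Any $p+1$ consecutive nonnegative integers contain a stationary one. Applying this to $\tau_k,\dots,\tau_k+p$ gives $R(H)=N_k$ for all $H\ge\tau_k+p$.

Now let $H<\tau_k-p$, and choose a stationary $H'$ with $H\le H'<\tau_k$. Since $R(H')<N_k$, Step 2 gives $a_{H'}\le1$, and so $a_H\le1$. If $a_H=0$, then $R(H)=Hp$. If $a_H=1$, then $a_i=1$ for all $H\le i\le H'$, and

$$R(H)=R(H')-(H'-H)(p-1)=N_{k-1}+H(p-1).$$

In both cases $R(H)=\bar R_k(H)$.

It remains to bound the error for $H\ge\tau_k-p$. The increments of $\bar R_k$ are at most $p$. If $\tau_k>p$, then

$$R(H)\ge\bar R_k(\tau_k-p-1)\ge N_k-p(p+1).$$

If $\tau_k\le p$, then $N_k\le p^2$ and the bound is trivial. ∎

**Proof of Corollary 3.** We always have $R_k\le Hp$, and equality requires $N_k\ge Hp$. Since $\tau_k\ge N_k/p$, Theorem 2 gives equality whenever $N_{k-1}\ge H$ and $N_k>(H+p)p$. Thus $k_\star$ is the least $k$ with $R_k=Hp$, and $N_k=\Theta(k^{2d-1})$ gives its growth rate. For fixed $k$ and large $H$, we have $R_j=N_j$ for all $j\le k$. Theorem 1 now gives all the claims. ∎

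## D Standard Head Sizes

**Proof of Theorem 4.** Pair the output with a variable $o\in\mathbb R^d$, and introduce the vectors of linear forms

$$\mathbf q_h=Q_h^\top x,\qquad\mathbf k_a=K_a^\top y,\qquad\mathbf u_a=U_a^\top y,\qquad\mathbf o_h=O_h^\top o .$$

Write $a,a'$ for the groups of heads $h,h'$. Then

$$o^\top m_j=\sum_hz_h^j\,\mathbf u_a^\top\mathbf o_h,\qquad z_h=\mathbf q_h^\top\mathbf k_a .$$

Since $Hr\le d$, the entries within each of the four families are generically linearly independent. Also, no entry of any $\mathbf k_a$ is proportional to an entry of any $\mathbf u_{a'}$.

*Level 0.* The map $m_0$ is determined by $\sum_aU_a(\sum_{h\in a}O_h)^\top$. This is a product of two freely varying $d\times Gr$ matrices of full rank, so $R_0=Gr(2d-Gr)$.

*Changes of basis.* For $C\in\mathbb R^{r\times r}$, the variation $\delta\mathbf k_a=C\mathbf k_a$, with $\delta\mathbf q_h=-C^\top\mathbf q_h$ for all $h\in a$, annihilates every $dm_j$. The same holds for $(\mathbf u,\mathbf o)$. These *gauge variations* span a space of dimension $2Gr^2$.

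*Level 1.* Complete the $\mathbf q_h$ and the $\mathbf o_h$ to bases by vectors $\mathbf q_0$ and $\mathbf o_0$, which are absent if $Hr=d$. Write

$$\delta\mathbf q_h=\sum_{h'=0}^HA_{hh'}\mathbf q_{h'},\qquad\delta\mathbf o_h=\sum_{h'=0}^HB_{hh'}\mathbf o_{h'} .$$

Suppose $dm_1$ annihilates this variation. The terms containing $\mathbf q_0$ or $\mathbf o_0$ force $A_{h0}=B_{h0}=0$. For $h,h'\ge1$, the terms bilinear in $\mathbf q_{h'}$ and $\mathbf o_h$ give

$$\big(A_{hh'}^\top\mathbf k_a+1_{h=h'}\,\delta\mathbf k_a\big)\mathbf u_a^\top+\mathbf k_{a'}\big(B_{h'h}^\top\mathbf u_{a'}+1_{h=h'}\,\delta\mathbf u_a\big)^\top=0. \tag{3}$$

By Lemma A.1, the two brackets equal $c_{hh'}\mathbf k_{a'}$ and $-c_{hh'}\mathbf u_a$ for scalars $c_{hh'}$.

Taking $h=h'$ shows that $\delta\mathbf k_a$ and $\delta\mathbf u_a$ are constant matrices times $\mathbf k_a$ and $\mathbf u_a$. After subtracting a unique gauge variation, we may assume both vanish. For $a\ne a'$, linear independence forces $c_{hh'}=0$ and $A_{hh'}=B_{h'h}=0$. For $a=a'$, we get $A_{hh'}=c_{hh'}I=-B_{h'h}$.

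Modulo gauge, the variation is therefore

$$w(c):\qquad\delta\mathbf q_h=\sum_{h'}c_{hh'}\mathbf q_{h'},\qquad\delta\mathbf o_{h'}=-\sum_hc_{hh'}\mathbf o_h, \tag{4}$$

where $c$ has one $g\times g$ block per group.

*Level 2.* Direct differentiation gives

$$o^\top dm_j\,w(c)=\sum_h\mathbf u_a^\top\mathbf o_h\sum_{h'}c_{hh'}\big(jz_h^{j-1}z_{h'}-z_{h'}^j\big).$$

For $j=1$, this vanishes for every $c$. For $j=0$, it vanishes exactly when $c$ has zero row sums. Hence $\dim\mathcal N_1=2Gr^2+H(g-1)$.

The $z_h$ are algebraically independent. For $j=2$, the coefficient of $z_{h'}^2$ in the inner sum is $-c_{hh'}$ if $h'\ne h$, and $c_{hh}$ if $h'=h$. So $dm_2\,w(c)=0$ forces $c=0$, and $\mathcal N_2=\mathcal N$ is the gauge space.

There are $2dr(H+G)$ parameters in total. The table follows from Theorem 1. ∎

## E Lower Bounds for Preconditioners

For a side $\mathcal A$ of a cut, let $w_{\mathcal A}$ be $w$ with its other coordinates set to zero. The next lemma is the usual Rayleigh quotient argument for block scaling (compare Demmel, 1983), adapted to a singular matrix.

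**Lemma E.1 (Cancellation across a cut).** *For small $\sigma$ and every $w\notin\mathcal N$,*

$$\kappa_{\rm cut}\ \ge\ \inf_{n\in\mathcal N}\frac{|(w+n)_{\mathcal A}|_\sigma^2}{|w|_\sigma^2}.$$

*Proof.* Let $P$ respect the cut, and let $\lambda_-,\lambda_+$ be the extreme nonzero eigenvalues of $P^{1/2}\mathbf H_{\rm o}P^{1/2}$. Choose $v\in w+\mathcal N$ orthogonal to $\mathcal N=\ker\mathbf H_{\rm o}$ in the inner product defined by $P^{-1}$. Since $P^{-1}$ is block diagonal,

$$|w|_\sigma^2=|v|_\sigma^2\ge\lambda_-\,v^\top P^{-1}v\ge\lambda_-\,v_{\mathcal A}^\top P^{-1}v_{\mathcal A}\ge\frac{\lambda_-}{\lambda_+}\,|v_{\mathcal A}|_\sigma^2 .\qquad∎$$

In both theorems the upper bounds follow from $P=I$, so only the lower bounds need proof.

**Proof of Theorem 5.** Put $k=k_\star-1$. By Corollary 3, $\mathcal N$ consists of the variations with $\delta W_h=\delta V_h=0$ for all $h$. Adding $n\in\mathcal N$ therefore does not change $|w_{\mathcal A}|_\sigma$ when $\mathcal A$ is a set of whole heads. By (1), each fixed $w\in\mathcal N_k\setminus\mathcal N$ has $|w|_\sigma^2\asymp\sigma^{4k_\star+2}$.

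*Step 1: under the stated condition, some $w\in\mathcal N_k$ has a nonzero $\delta V_h$.*

- If $k=0$, let $u$ be a column of $U_1$ and $v$ a column of $O_2$. Varying $O_1$ and $U_2$ realizes $\delta V_1=uv^\top=-\delta V_2$.

- If $k\ge1$ and $H>\tau_k+p$, the first $H-1$ heads already span $E_0\oplus\dots\oplus E_k$ by Theorem 2. They can cancel any variation of $V_H$.

- If $k\ge1$ and $H<\tau_k-p$, then $R_k<Hp$ and Theorem 2 imply $H>N_{k-1}$. The variations $(\delta W_h,\delta V_h)=c_h(W_h,-kV_h)$ annihilate $dm_k$. The lower levels impose only $N_{k-1}$ linear equations on $c\in\mathbb R^H$, so a nonzero solution exists.

*Step 2: passing to an arbitrary cut.* Let $\psi_h(w)=\delta V_h$. We claim that $\sum_{h\in\mathcal A}\psi_h$ does not vanish on $\mathcal N_k$.

Vanishing is equivalent to equality of the ranks of two polynomial matrices: $(dm_0,\dots,dm_k)$ with and without this sum appended. By permutation symmetry, their generic ranks depend only on $|\mathcal A|$. So if the sum vanished for $\mathcal A$, it would vanish for every set of that size.

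Since $1\le|\mathcal A|<H$, for any $h\ne h'$ there are two such sets that differ by exchanging $h$ and $h'$. Hence all $\psi_h$ would agree on $\mathcal N_k$. Their sum over $\mathcal A$ is zero, so they would all vanish, contradicting Step 1.

Thus some $w\in\mathcal N_k$ has $dm_0\,w_{\mathcal A}\ne0$. By (1), $|w_{\mathcal A}|_\sigma^2\gtrsim\sigma^2$, and Lemma E.1 gives $\kappa_{\rm cut}\gtrsim\sigma^{-4k_\star}$.

*The remaining cases.* Repeat Step 2 with $\psi_h$ equal to the contribution of head $h$ to $(dm_0,dm_1)$. Since $\mathcal N_k\ne\mathcal N$, Lemma C.1 shows that these maps do not all vanish on $\mathcal N_k$. We obtain $w\in\mathcal N_k$ with $|w_{\mathcal A}|_\sigma^2\gtrsim\sigma^6$, and hence $\kappa_{\rm cut}\gtrsim\sigma^{-4(k_\star-1)}$. ∎

**Proof of Theorem 6.** We use the notation of Appendix D, where $\mathcal N$ is the gauge space. In each case we find a coefficient that no gauge variation can change. This makes the bound from (1) uniform in $n\in\mathcal N$.

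(a) Let $w$ be given by $\delta\mathbf u_1=\mathbf u_2$ and $\delta\mathbf o_2=-\mathbf o_1$. Then $w\in\mathcal N_0\setminus\mathcal N$, so $|w|_\sigma^2\asymp\sigma^6$. Let $\mathcal A$ be the side containing $U_1$. The polynomial $o^\top dm_0\,(w+n)_{\mathcal A}$ equals $\mathbf u_2^\top\mathbf o_1$ plus terms of the form $\mathbf u_h^\top C_h\mathbf o_h$, which cannot cancel it. The numerator in Lemma E.1 is therefore $\gtrsim\sigma^2$, and $\kappa_{\rm cut}\gtrsim\sigma^{-4}$.

(b) Take $w=w(c)$ in (4), with $c_{12}=1$, $c_{11}=-1$ and all other entries zero. Explicitly,

$$\delta\mathbf q_1=\mathbf q_2-\mathbf q_1,\qquad\delta\mathbf o_1=\mathbf o_1,\qquad\delta\mathbf o_2=-\mathbf o_1 .$$

Then $w\in\mathcal N_1\setminus\mathcal N$, so $|w|_\sigma^2\asymp\sigma^{10}$. Let $\mathcal A$ be the side containing $O_2$. It contains neither $O_1$ nor $U_a$, so the only term involving $\mathbf o_1$ in $o^\top dm_0\,(w+n)_{\mathcal A}$ is $-\mathbf u_a^\top\mathbf o_1$. The numerator is $\gtrsim\sigma^2$, and $\kappa_{\rm cut}\gtrsim\sigma^{-8}$.

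(c) Use the same $w$, and let $\mathcal A$ be the side containing $Q_1$. For every $n\in\mathcal N$, the variation $(w+n)_{\mathcal A}$ has $A_{12}=I$ and $B_{21}=0$. The left side of (3) for $(h,h')=(1,2)$ is then $\mathbf k_a\mathbf u_a^\top\ne0$. The numerator is $\gtrsim\sigma^6$, and $\kappa_{\rm cut}\gtrsim\sigma^{-4}$. ∎
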